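# DP-AdaHM: To Beat DP-SGD, Hide the Second Moment (Instead of Estimating It)

Claude

*Autonomous unpublished manuscript*

## Abstract

Private adaptive optimizers such as DP-Adam and DP-AdamBC learn the geometry of the gradients from noisy statistics that they have already released. We show that this design is polynomially suboptimal, and we determine what the best private algorithm can do. The setting is unconstrained convex empirical risk minimization in arbitrary dimension, with per-example gradients in an unknown ellipsoid of bounded trace. Optimizers that add Gaussian noise of a public shape have worst-case excess risk $\Omega((\epsilon n)^{-1/2})$, the rate of DP-SGD. The optimal rate under $(\epsilon,\delta)$-Differential Privacy is $\tilde\Theta((\epsilon n)^{-3/5})$. It is attained by DP-AdaHM, which shapes its clipping and noise with the *un-noised* second moment matrix and hides that matrix behind noise that cancels over time. For smooth losses with balanced gradients, DP-AdaHM reaches $\tilde O(1/(\epsilon n))$, as if the ellipsoid were known. The guarantees use no public data or stationarity assumption and do not depend on the dimension.

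## 1 Introduction

Gradients in large models are often far from isotropic. Under Differential Privacy (DP), knowing their geometry is valuable: noise is needed only in the directions that an example can influence (Asi et al. 2021). That geometry depends on the private data, however, and it changes during training.

Tang, Shpilevskiy, and Lécuyer (2023) showed that DP noise swamps Adam's second moment estimate, so that DP-Adam behaves like DP-SGD (Abadi et al. 2016) with momentum. Their algorithm, DP-AdamBC, subtracts the known noise variance. Other proposals privatize the second moment separately or feed its estimate back into the clipping rule; see Ganesh, McMahan, and Thakurta (2025). Behind these methods lies one question: *how close can a private optimizer come to one that is told the geometry in advance?*

We answer this question for convex losses. The optimal algorithm never releases an estimate of the second moment. It uses the exact matrix and keeps it secret. The main obstacle is the estimator of Tang et al. itself: anyone who averages the squares of many released gradients learns the covariance of their noise. We defeat this attack at a cost that is only logarithmic in the number of steps.

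Our contributions are as follows.

1. We prove that bias correction, adaptive clipping and privately estimated preconditioners cannot improve the worst-case rate of DP-SGD (§3).
2. We construct a second moment matrix with bounded sensitivity on every dataset, and show how to use it secretly over many adaptive steps. The resulting optimizer, DP-AdaHM, improves the rate polynomially (§4).
3. We prove matching lower bounds for all $(\epsilon,\delta)$-DP algorithms (§5).

All proofs are in the appendices.

## 2 Adaptivity and the Known-Ellipsoid Benchmark

A dataset consists of convex losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, with fixed subgradient selections $g_i(\theta)$. We minimize $F=\frac1n\sum_i f_i$ over $\mathbb R^d$. The excess risk of an output $\theta$ is $\mathbb E F(\theta)-\min F$.

Two datasets are adjacent if one is obtained from the other by replacing a loss with the zero function. Privacy is required on all datasets; the assumptions below concern only utility. Throughout, $\epsilon\le1$, $0<\delta\le1/n$, and $m=\epsilon n$ exceeds a large absolute constant. The notation $\tilde O$ hides powers of $\log(m/\delta)$ and nothing that depends on $d$.

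**Assumption 1 (Unknown ellipsoid).** $F$ has a minimizer $\theta^*$ with $\|\theta^*\|\le D$. There is a matrix $A\succeq0$ with $\operatorname{tr}A\le G^2$ such that $g_i(\theta)g_i(\theta)^\top\preceq A$ for all $i$ and $\theta$.

For example, unit gradients in a $k$-dimensional subspace give $G=\sqrt k$. Gradients whose coordinates in some unknown orthonormal basis are bounded by $a_1,a_2,\dots$ give $G=\sum_j a_j$. If $A$ is known, noise with covariance proportional to $A$ yields excess risk $\tilde O(GD/m)$ (Asi et al. 2021). This is our benchmark.

We also consider two optional assumptions. Let $\Sigma(\theta)=\frac1n\sum_i g_i(\theta)g_i(\theta)^\top$.

**Assumption 2 (Smooth).** $F(\theta^*+e)\le F(\theta^*)+\frac12e^\top He$ for all $e$, where $H\succeq0$ and $\operatorname{tr}H\le G/D$.

**Assumption 3 (Balanced).** $g_i(\theta)g_i(\theta)^\top\preceq G\,\Sigma(\theta)^{1/2}$ for all $i$ and $\theta$.

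The root second moment $\Sigma^{1/2}$ is the geometry behind full-matrix AdaGrad (Duchi, Hazan, and Singer 2011). The numbers $g_i^\top\Sigma^{-1/2}g_i$ average to $\operatorname{tr}\Sigma^{1/2}$, and Assumption 3 asks that none of them exceed $G$.

By rescaling, we take $G=D=1$; in general all risks are multiplied by $GD$. We write $s=2$ when Assumption 2 is imposed and $s=1$ otherwise.

**Theorem 1 (The price of private adaptivity).** *The minimax excess risk of $(\epsilon,\delta)$-DP algorithms, over all dimensions and all datasets satisfying Assumption 1, is*
$$\tilde\Theta\big(m^{-3s/(3s+2)}\big).$$
*If Assumption 3 is also imposed, it is $\tilde\Theta\big(m^{-3s/(2s+2)}\big)$. DP-AdaHM attains all four rates.*

The theorem follows from Propositions 4, 5 and 6.

| | Nonsmooth | Smooth | Nonsmooth, balanced | Smooth, balanced |
|---|---|---|---|---|
| DP-SGD, upper bound | $m^{-1/2}$ | $m^{-2/3}$ | $m^{-1/2}$ | $m^{-2/3}$ |
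| Public noise, lower bound | $m^{-1/2}$ | $m^{-2/3}$ | $m^{-3/5}$ | $m^{-6/7}$ |
| **DP-AdaHM, optimal** | $m^{-3/5}$ | $m^{-3/4}$ | $m^{-3/4}$ | $m^{-1}$ |
| Known ellipsoid, upper bound | $m^{-1}$ | $m^{-1}$ | $m^{-1}$ | $m^{-1}$ |

*Table 1: Excess risk up to logarithms, with $m=\epsilon n$.*

## 3 Adaptive Updates with Public and Secret Noise

### 3.1 Public noise cannot improve the rate of DP-SGD

A *public-noise optimizer* runs for $T$ steps. At step $t$ it uses the earlier releases to choose a map $\phi_t$ from losses to a Euclidean unit ball, with $\phi_t(0)=0$. It then releases
$$\sum_{i\in B_t}\phi_t(f_i)+\mathcal N(0,\sigma^2I),$$
where $B_t$ includes each example independently with probability $q$. Its output is any function of the releases. Its privacy is certified by the Rényi accountant: $\epsilon\ge TR_\omega+\log(1/\delta)/(\omega-1)$ for some order $\omega>1$, where $R_\omega$ is the Rényi divergence of the sampled Gaussian mechanism (Mironov, Talwar, and Zhang 2019).

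This class contains DP-SGD, DP-Adam and DP-AdamBC. It also contains methods that rescale gradients before clipping (T. Li et al. 2023; Gilani et al. 2025), and methods that release noisy sums of per-example squares or outer products.

**Proposition 1 (Limits of public noise).** *Every public-noise optimizer has worst-case excess risk $\Omega(m^{-s/(s+1)})$ under Assumption 1. If Assumption 3 is also imposed, the bound is $\Omega(m^{-3s/(2s+3)})$. The same bounds hold for every $\epsilon^2$-zero-concentrated DP (zCDP) algorithm.*

The last sentence covers, among others, unamplified correlated-noise mechanisms with a public covariance.

### 3.2 Bias correction exposes secret noise

To escape Proposition 1, we let the noise depend on the data. Suppose we add $\mathcal N(0,\sigma^2W)$ at each step, where $W\succeq\lambda I$ is secret and one example changes $W$ by about $\kappa$. The isotropic floor $\lambda$ harms utility, so we want it small.

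With independent noise, the floor cannot be small. The empirical variance of $T$ releases estimates the noise variance in a given direction to relative error about $T^{-1/2}$. An observer who subtracts the known part $\sigma^2\lambda$, just as DP-AdamBC does, detects the example unless $\lambda\gtrsim\kappa\sqrt T$. The next section replaces $\sqrt T$ by $\log T$.

## 4 DP Adaptation with a Hidden Moment (DP-AdaHM)

Fix $\lambda,\kappa>0$. Given gradients $g_1,\dots,g_n$, define a matrix $W\succ0$, weights $w_i$ and a clipped sum $c$ by
$$W=\Big(\lambda^2I+\kappa\sum_i w_i\,g_ig_i^\top\Big)^{1/2},\qquad w_i=\frac1{\max(1,\,g_i^\top W^{-1}g_i)},\qquad c=\sum_iw_ig_i. \tag{1}$$
Thus $W$ is the root second moment of gradients that have been down-weighted using $W$ itself.

DP-AdaHM has three hyperparameters: a power of two $T$, a learning rate $\eta$, and a clipping budget $p\in(0,1]$. Set
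$$h=1+\log_2T,\qquad L=\log\frac5\delta,\qquad \rho=\frac{\epsilon^2}{25L},$$
$$\kappa=\frac1{pn},\qquad \lambda=\kappa h\sqrt{L/\rho},\qquad \sigma^2=\frac{2T}\rho,\qquad \nu^2=\frac{\sigma^2\lambda T}h. \tag{2}$$
The dyadic intervals of $\{1,\dots,T\}$ form $h$ levels, each of which partitions that set. Every prefix $\{1,\dots,t\}$ has a canonical partition $\mathcal P_t$ into at most $h$ dyadic intervals.

> **Algorithm 1: DP-AdaHM**
>
> Set $\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Compute $(W_t,c_t)$ from $g_1(\theta_t),\dots,g_n(\theta_t)$ by (1).
> 2. Form the secret vector $u_t=c_t+\sigma W_t^{1/2}z_t$, with fresh $z_t\sim\mathcal N(0,I)$.
> 3. For each dyadic interval $J$ ending at $t$, release $Y_J=\sum_{r\in J}u_r+\zeta_J$, with fresh $\zeta_J\sim\mathcal N(0,\nu^2I)$.
> 4. Set $\theta_{t+1}=-\frac\eta n\sum_{J\in\mathcal P_t}Y_J$.
>
> Output $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

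The noise in step 2 hides the first moment, and the noise in step 3 hides the second.

**Sensitivity of the second moment.** Adding one example may change every weight in (1). The total effect is nevertheless bounded, with no assumption on the gradients. Write $\|x\|_{W^{-1}}^2=x^\top W^{-1}x$.

**Proposition 2.** *Equation (1) has a unique solution. Let $(W',c')$ be the solution for any list of gradients, and let $(W,c)$ be the solution after one gradient is set to zero. Then*
$$W\preceq W',\qquad \operatorname{tr}(W'-W)\le\kappa,\qquad \|W'^{1/2}-W^{1/2}\|_F^2\le\frac{\kappa^2}{4\lambda},\qquad \|c'-c\|_{W'^{-1}}\le2 .$$

**Coverage.** If some ellipsoid of small trace contains all the gradients, then $W$ covers most of them.

**Proposition 3.** *Suppose $g_ig_i^\top\preceq A$ for all $i$, where $\operatorname{tr}A\le1$, and let $\kappa=1/(pn)$. Then at most $pn$ weights differ from $1$, and $\operatorname{tr}(W-\lambda I)\le p^{-1/2}$. If also $g_ig_i^\top\preceq\Sigma^{1/2}$ for all $i$ and $p=1$, then all weights equal $1$.*

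**Privacy analysis.** Compare step 2 under $W_t$ and under $W'_t$, using the same $z_t$. The differences have conditional mean zero, so their sum over $k$ steps grows like $\sqrt k$. Each level of the tree therefore has total squared sensitivity linear in $T$. The vectors $\zeta_J$ are large enough to hide this difference, and at most $h$ of them enter any iterate.

**Proposition 4 (Privacy of DP-AdaHM).** *The collection of all releases $Y_J$ is $(\epsilon,\delta)$-DP. This holds for arbitrary losses, including non-convex ones, and with step 4 replaced by any function of the releases so far.*

**Convergence of DP-AdaHM.** The isotropic noise matters only through its effect on $F$ around $\theta^*$. That effect is dimension-free under Assumption 1.

**Proposition 5 (Convergence).** *Let $T$ be the least power of two with $T\ge m^2$. Put $M=m/(hL^2)^{1/3}$ and suppose $M\ge1$.*

- *Under Assumption 1, take $\alpha=M^{-3s/(3s+2)}$ and $p=\alpha$.*
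- *Under Assumptions 1 and 3, take $\alpha=M^{-3s/(2s+2)}$ and $p=1$.*

*In either case, Algorithm 1 with $\eta=1/(\alpha T)$ has excess risk $O(\alpha)$.*

If $M<1$, the output $0$ suffices for Theorem 1, since its excess risk is at most $1$.

## 5 Optimality of Hiding the Second Moment

**Proposition 6 (Lower bound).** *Every $(\epsilon,\delta)$-DP algorithm has worst-case excess risk $\Omega(m^{-3s/(3s+2)})$ under Assumption 1. If Assumption 3 is also imposed, the bound is $\Omega(m^{-3s/(2s+2)})$. Dimension $d=O(m^{3/2})$ suffices.*

The algorithm here may inspect the losses completely and use unlimited computation.

**Discussion.** The exponent $3/5$ has a short explanation. Down-weighting a fraction $p$ of the examples costs $p$. The remaining geometry can be hidden behind a floor $\lambda\approx1/(pm)$, which costs $(\sqrt\lambda/m)^{1/2}$. The two costs meet at $p=m^{-3/5}$. For balanced gradients nothing needs to be clipped, so $\lambda\approx1/m$. With smoothness as well, the cost of this floor falls to that of the known-ellipsoid benchmark.

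**Comparisons to previous work.** Asi et al. (2021) assume known gradient moments, or estimate diagonal ones for generalized linear models when $\epsilon n\gtrsim\sqrt d$. Kairouz et al. (2020) analyze private full-matrix AdaGrad using a publicly estimated subspace. Nearly dimension-free bounds for unconstrained DP-SGD are known under low rank (Song et al. 2021), decaying Lipschitz constants (X. Li et al. 2022), and bounded Hessian trace (Ma, Marinov, and Zhang 2022). On our classes, Proposition 1 limits every analysis of DP-SGD. We know of no earlier algorithm without side information that improves on its second row in Table 1.

For a single mean estimate, noise shaped by an unreleased empirical covariance is due to Brown et al. (2021). Efficient versions were given by Brown, Hopkins, and Smith (2023) and Kuditipudi, Duchi, and Haque (2023). These estimators use stability tests and need $n\gtrsim d$. Dagan et al. (2024) obtain dimension-free mean estimation with known covariance, and Gaucher et al. (2026) prove that this is impossible with unknown covariance. Our results are consistent with theirs, because an unconstrained model can be accurate while far from $\theta^*$ in Euclidean distance. Our lower bound shares their idea that a sample smaller than its effective dimension looks isotropic.

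Several tools are borrowed. Equation (1) is a square-root relative of the scatter estimators of Maronna (1976) and Tyler (1987), and its contraction argument follows that for Lewis weights (Cohen and Peng 2015). Step 3 is tree aggregation (Dwork et al. 2010; Chan, Shi, and Song 2011), used for training by Kairouz et al. (2021). Turning a coupling into a privacy guarantee by adding noise is in the spirit of Feldman et al. (2018). Virtual iterates are standard for correlated noise (Koloskova et al. 2023). Proposition 6 uses fingerprinting (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015).

## Appendix A: Properties of the Hidden Moment

We use that the matrix square root preserves the order $\preceq$ and that inversion reverses it.

### A.1 Proof of Proposition 2

**Existence and uniqueness.** Let $\Gamma(W)$ be the right side of the first equation in (1), with weights computed from $W$. The weights increase with $W$, so $\Gamma$ preserves order. The iterates of $\Gamma$ from $\lambda I$ therefore increase. They are bounded by $(\lambda^2I+\kappa\sum_ig_ig_i^\top)^{1/2}$, so they converge to a fixed point.

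For $a\ge1$ we have $w_i(aW)\le a\,w_i(W)$, and hence $\Gamma(aW)\preceq\sqrt a\,\Gamma(W)$. If two fixed points satisfy $\widetilde W\preceq aW$, then $\widetilde W\preceq\sqrt a\,W$. Iterating gives $\widetilde W\preceq W$, and symmetry gives uniqueness. The same inequality shows that the iteration converges geometrically.

**Change in $W$.** Let $j$ be the index that is set to zero. The two maps satisfy $\Gamma\preceq\Gamma'$ pointwise, so their iterates are ordered and $W\preceq W'$.

Put $\ell_i=g_i^\top W^{-1}g_i$ for $i\ne j$, and $\ell'_i=g_i^\top W'^{-1}g_i$ for all $i$. For $i\ne j$ we have $\ell_i'\le\ell_i$ and $w_i'\ge w_i$. Define
$$x=\min(1,\ell_j'),\qquad r_i=\min(1,\ell_i)-\min(1,\ell_i')\ge0,\qquad r=\sum_{i\ne j}r_i .$$
Square (1), multiply by $W^{-1}$ and take the trace. Since $w_i\ell_i=\min(1,\ell_i)$,
$$\operatorname{tr}W-\lambda^2\operatorname{tr}W^{-1}=\kappa\sum_{i\ne j}\min(1,\ell_i).$$
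Subtract this from the corresponding identity for $W'$. Using $\operatorname{tr}W'^{-1}\le\operatorname{tr}W^{-1}$, we obtain
$$\operatorname{tr}(W'-W)\le\kappa(x-r)\le\kappa. \tag{3}$$
The matrix $E=W'^{1/2}-W^{1/2}$ is positive semidefinite, and $W,W'\succeq\lambda I$. Hence
$$\kappa\ge\operatorname{tr}\big(E(W'^{1/2}+W^{1/2})\big)\ge2\sqrt\lambda\operatorname{tr}E\ge2\sqrt\lambda\,\|E\|_F .$$

**Change in $c$.** By (1),
$$\kappa\Big(x+\sum_{i\ne j}(w_i'-w_i)\ell_i'\Big)=\operatorname{tr}\big(W'^{-1}(W'^2-W^2)\big)\le2\operatorname{tr}(W'-W).$$
The inequality is a rearrangement of $\operatorname{tr}\big((W'-W)W'^{-1}(W'-W)\big)\ge0$. Combining with (3) gives
$$\sum_{i\ne j}(w_i'-w_i)\ell_i'\le x-2r .$$
Whenever $w_i'>w_i$ we have $\ell_i>1$, and so $\sqrt{\ell_i'}\le\max(1,\ell_i')=\ell_i'+r_i$. Since $w_i'-w_i\le1$ and $w_j'\sqrt{\ell_j'}\le1$,
$$\|c'-c\|_{W'^{-1}}\le w_j'\sqrt{\ell_j'}+\sum_{i\ne j}(w_i'-w_i)\sqrt{\ell_i'}\le1+(x-2r)+r\le2 .\qquad\blacksquare$$

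### A.2 Proof of Proposition 3

For a set $U$ of indices, let $Q_U=\kappa\sum_{i\in U}w_ig_ig_i^\top$. If $A$ is invertible, then $g_i^\top A^{-1}g_i\le1$, and Cauchy–Schwarz gives
$$\operatorname{tr}Q_U^{1/2}\le\sqrt{\operatorname{tr}A\cdot\operatorname{tr}(A^{-1}Q_U)}\le\sqrt{\kappa|U|}. \tag{4}$$
For singular $A$, add a multiple of $I$ and let it tend to zero.

Take $U=\{i:w_i<1\}$. On this set $w_i\,g_i^\top W^{-1}g_i=1$. Moreover $Q_U\preceq W^2$, so $Q_U^{1/2}\preceq W$ and $Q_U^{1/4}W^{-1}Q_U^{1/4}\preceq I$. Therefore
$$\kappa|U|=\operatorname{tr}(W^{-1}Q_U)\le\operatorname{tr}Q_U^{1/2}\le\sqrt{\kappa|U|},$$
which gives $|U|\le1/\kappa=pn$.

Next take $U=\{1,\dots,n\}$. Then $W=(\lambda^2I+Q_U)^{1/2}\preceq\lambda I+Q_U^{1/2}$, and (4) gives the trace bound.

Finally, suppose $g_ig_i^\top\preceq\Sigma^{1/2}$ for all $i$ and $\kappa=1/n$. The matrix $(\lambda^2I+\Sigma)^{1/2}$ dominates every $g_ig_i^\top$, so it solves (1) with all weights equal to $1$. By uniqueness it equals $W$. $\blacksquare$

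## Appendix B: Privacy Analysis

The first lemma is the usual analysis of adaptive Gaussian mechanisms, with a random total sensitivity.

**Lemma 1.** *Let $P$ and $Q$ be laws of a finite sequence together with side information, where the side information has the same law under both. Suppose that, given the side information and the past, entry $k$ is Gaussian under both laws, with common covariance $C_k\succ0$ and with means differing by $\Delta_k$. Put $V=\sum_k\|\Delta_k\|_{C_k^{-1}}^2$. Then every event $\mathcal E$ satisfies*
$$P(\mathcal E)\le e^{\epsilon/2}Q(\mathcal E)+e^{-L}+P(V>2\rho).$$

*Proof.* Under $P$ we have $\log(dP/dQ)=Z+V/2$. Here $Z$ is a sum of conditionally centered Gaussians with variances $\|\Delta_k\|^2_{C_k^{-1}}$. Thus $\mathbb E_P\exp(aZ-a^2V/2)=1$ for every $a$. Markov's inequality with $a=\sqrt{L/\rho}$ gives
$$P\big(Z>2\sqrt{\rho L},\ V\le2\rho\big)\le e^{-L}.$$
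Outside this event and $\{V>2\rho\}$, the log-likelihood ratio is at most $\rho+2\sqrt{\rho L}\le\epsilon/2$. $\blacksquare$

**Lemma 2.** *Let $E_1,\dots,E_k$ be predictable $d\times d$ matrices with $\|E_t\|_F\le\beta$, and let each $z_t\sim\mathcal N(0,I)$ be independent of the past. Then*
$$\mathbb E\exp\Big(\frac{\|\sum_tE_tz_t\|^2}{4k\beta^2}\Big)\le\sqrt2 .$$

*Proof.* Fix a vector $x$, a matrix $E$ with $\|E\|_F\le\beta$ and singular values $e_j$, and a number $b>2\beta^2$. In the left singular basis of $E$,
$$\mathbb E\,e^{\|x+Ez\|^2/b}=\prod_j\Big(1-\frac{2e_j^2}b\Big)^{-1/2}e^{x_j^2/(b-2e_j^2)}\le\sqrt{\frac b{b-2\beta^2}}\;e^{\|x\|^2/(b-2\beta^2)} .$$
Apply this conditionally for $t=k,\dots,1$. The parameter $b$ decreases from $4k\beta^2$ to $2k\beta^2$, and the prefactors telescope to $\sqrt2$. $\blacksquare$

### Proof of Proposition 4

Fix adjacent datasets. At any point $\theta_t$, let $(W_t',c_t')$ be computed from the dataset that contains the differing loss, and $(W_t,c_t)$ from the other. Consider three versions of Algorithm 1, each run along its own trajectory:
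$$P':\ u_t=c_t'+\sigma W_t'^{1/2}z_t,\qquad P^\circ:\ u_t=c_t+\sigma W_t'^{1/2}z_t,\qquad P:\ u_t=c_t+\sigma W_t^{1/2}z_t .$$

**Changing the mean.** Compare $P'$ with $P^\circ$. Take all the vectors $\zeta_J$ as side information, and $u_1,\dots,u_T$ as the sequence. The side information and the past determine $\theta_t$. The common conditional covariance is $\sigma^2W_t'$, so Proposition 2 gives $V\le4T/\sigma^2=2\rho$. The releases are functions of $(u,\zeta)$. By Lemma 1, they are $(\epsilon/2,e^{-L})$-indistinguishable in both directions.

**Changing the covariance.** Compare $P^\circ$ with $P$. Now take $z_1,\dots,z_T$ as side information, and the vectors $Y_J$, in order of release, as the sequence. The releases before $Y_J$ determine $\theta_t$ for every $t\in J$. Hence $Y_J$ is conditionally Gaussian with covariance $\nu^2I$, and the two conditional means differ by $\sigma Z_J$, where
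$$Z_J=\sum_{t\in J}E_tz_t,\qquad E_t=W_t'^{1/2}-W_t^{1/2}.$$
Proposition 2 gives $\|E_t\|_F^2\le\beta^2:=\kappa^2/(4\lambda)$.

Under either law, $E_t$ is a function of the vectors $\zeta$ and of $z_1,\dots,z_{t-1}$. Lemma 2 therefore applies to each $Z_J$. The weights $|J|/(Th)$ sum to one, so Jensen's inequality gives
$$\mathbb E\exp\Big(\frac{\sum_J\|Z_J\|^2}{4\beta^2Th}\Big)\le\sum_J\frac{|J|}{Th}\,\mathbb E\exp\Big(\frac{\|Z_J\|^2}{4|J|\beta^2}\Big)\le\sqrt2 .$$
Thus, except with probability $\sqrt2e^{-2L}\le e^{-L}$, the choices in (2) give
$$V=\frac{\sigma^2}{\nu^2}\sum_J\|Z_J\|^2\le\frac h{\lambda T}\cdot8\beta^2ThL=\frac{2\kappa^2h^2L}{\lambda^2}=2\rho .$$
By Lemma 1, the releases under $P^\circ$ and $P$ are $(\epsilon/2,2e^{-L})$-indistinguishable in both directions.

Chaining the two comparisons, in either order, gives privacy parameters $\epsilon$ and at most $(1+2\sqrt e)e^{-L}\le\delta$. The argument used only that $\theta_t$ is a function of earlier releases. $\blacksquare$

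## Appendix C: Convergence Analysis

### Proof of Proposition 5

**Separating the isotropic noise.** Conditionally on the past, $W_t^{1/2}z_t$ has the law of $(W_t-\lambda I)^{1/2}z_t'+\sqrt\lambda\,z_t''$, for independent standard Gaussians $z_t',z_t''$. We may therefore use this representation. Define
$$\xi_t=\frac\sigma n(W_t-\lambda I)^{1/2}z_t',\qquad y_1=0,\qquad y_{t+1}=y_t-\eta\Big(\frac{c_t}n+\xi_t\Big).$$
Then
$$e_t:=\theta_t-y_t=-\frac\eta n\Big(\sigma\sqrt\lambda\sum_{r<t}z_r''+\sum_{J\in\mathcal P_{t-1}}\zeta_J\Big).$$
This is a centered isotropic Gaussian. With $S=\eta T$, its variance per coordinate is at most
$$\frac{\eta^2}{n^2}\big(\sigma^2\lambda T+h\nu^2\big)=\frac{4S^2\lambda}{\rho n^2}=\frac{500\,S^2}{pM^3}=:\tau^2 .$$
Assumption 1 and convexity give $F(\theta^*+e)-F(\theta^*)\le\|A^{1/2}e\|$. When $s=2$, Assumption 2 gives the bound $\frac12e^\top He$. In either case,
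$$\mathbb EF(\theta^*+e_t)-F(\theta^*)\le\tau^s. \tag{5}$$

**One step.** Let $\bar g_t=\frac1n\sum_ig_i(\theta_t)$. All gradients have norm at most $1$. By Proposition 3,
$$\|c_t/n\|\le1,\qquad \|c_t/n-\bar g_t\|\le b,\qquad \mathbb E\|\xi_t\|^2\le\frac{\sigma^2}{n^2\sqrt p}\le\frac{50\,T}{M^2\sqrt p},$$
where $b=p$ in the general case and $b=0$ in the balanced case.

Apply convexity with the comparison point $\theta^*+e_t$:
$$\langle\bar g_t,y_t-\theta^*\rangle=\langle\bar g_t,\theta_t-(\theta^*+e_t)\rangle\ge F(\theta_t)-F(\theta^*+e_t).$$
This holds on every sample path, so the correlation between $e_t$ and $\theta_t$ plays no role.

Put $d_t=\mathbb E\|y_t-\theta^*\|^2$ and $\Delta_t=\mathbb EF(\theta_t)-F(\theta^*)\ge0$. The vector $\xi_t$ has conditional mean zero, and $2\eta b\|y_t-\theta^*\|\le\|y_t-\theta^*\|^2/T+\eta^2Tb^2$. Expanding the square and using (5) gives
$$d_{t+1}\le\Big(1+\frac1T\Big)d_t-2\eta\Delta_t+2\eta\tau^s+\eta^2\Big(Tb^2+1+\frac{50\,T}{M^2\sqrt p}\Big).$$

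**Summing.** Multiply by $(1+1/T)^{-t}\in[1/e,1]$ and sum over $t$. Since $d_1\le1$, $T\ge M^2$ and $F$ is convex,
$$\mathbb EF(\bar\theta)-F(\theta^*)\le e\left[\frac1{2S}+\Big(\frac{500\,S^2}{pM^3}\Big)^{s/2}+\frac S2\Big(b^2+\frac{51}{M^2\sqrt p}\Big)\right]. \tag{6}$$
Now set $S=1/\alpha$.

- In the general case $p=b=\alpha$. The middle term is a constant times $(\alpha M)^{-3s/2}=\alpha$. The last term is $O(\alpha)$ because $\alpha\ge M^{-4/5}$.
- In the balanced case $p=1$ and $b=0$. The middle term is a constant times $\alpha^{-s}M^{-3s/2}=\alpha$. The last term is $O(\alpha)$ because $\alpha\ge1/M$. $\blacksquare$

**Remark.** The same calculation gives the other upper bounds in Table 1. For full-batch DP-SGD, take $W_t=I$, $\lambda=1$ and $\nu=0$. Then $b=0$, $\xi_t=0$ and $\tau=O(S\sqrt L/m)$, which gives $O((\sqrt L/m)^{s/(s+1)})$. For a known ellipsoid, use the noise $\sigma A^{1/2}z_t$ alone. Then $b=\tau=0$, which gives $O(\sqrt L/m)$.

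## Appendix D: Lower Bounds

### D.1 A family of hard losses

Let $R(\theta)=\frac12\|\theta\|^2$ for $\|\theta\|\le1$, and $R(\theta)=\|\theta\|-\frac12$ otherwise. For $\alpha\in(0,1]$, consider
$$f_i(\theta)=\alpha R(\theta)-\langle x_i,\theta\rangle,\qquad \bar x=\frac1n\sum_ix_i .$$

**Lemma 3.** *Suppose $d=O(\alpha^{-2/s})$, $\|\bar x\|\le\alpha/2$, and $x_ix_i^\top\preceq A_0$ for all $i$, where $\operatorname{tr}A_0=O(1)$.*

1. *Assumption 1 holds with $D=1$ and $G=O(1)$. So does Assumption 2 when $s=2$.*
2. *Suppose also that each value $x$, taken by a fraction $\pi_x$ of the $x_i$, satisfies $\alpha+\|x\|=O(\sqrt{\pi_x})$. Then Assumption 3 holds with $G=O(1)$.*
3. *If $\hat\theta$ is the projection of $\theta$ onto the unit ball, then $F(\theta)-\min F\ge\frac\alpha2\|\hat\theta-\bar x/\alpha\|^2$.*

*Proof.* The minimizer is $\bar x/\alpha$. Since $\|\nabla R\|\le1$, we may take $A=2\alpha^2I+2A_0$, whose trace is $O(1)$. Since $R$ is $1$-smooth, we may take $H=\alpha I$, whose trace is $O(1)$ when $s=2$.

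A nonzero gradient $g$ shared by a fraction $\pi_x$ of the examples satisfies $\Sigma\succeq\pi_xgg^\top$. Hence $\Sigma^{1/2}\succeq\sqrt{\pi_x}\,gg^\top/\|g\|$. Since $\|g\|\le\alpha+\|x\|$, the second claim follows.

Outside the unit ball, $F$ increases along rays from the origin. Inside it, $F(\theta)-\min F=\frac\alpha2\|\theta-\bar x/\alpha\|^2$. This proves the third claim. $\blacksquare$

Dividing all losses by an absolute constant makes $G=1$. It therefore suffices to prove excess risk $\Omega(\alpha)$ on these instances. Below, $\hat\theta$ is the algorithm's output projected onto the unit ball.

### D.2 Proof of Proposition 1

We first show that if $P$ is the law of the output, and $P_0$ is its law after $N$ losses are set to zero, then
$$\mathrm{KL}(P\|P_0)\le2\epsilon^2N^2. \tag{7}$$
A $\rho_0$-zCDP algorithm is $N^2\rho_0$-zCDP for groups of size $N$ (Bun and Steinke 2016), which gives (7) for $\rho_0=\epsilon^2$. For a public-noise optimizer, put $\chi=q^2(e^{1/\sigma^2}-1)$.

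**The accountant forces $T\chi\le\epsilon^2$.** For an integer $\omega\ge2$ and independent Bernoulli$(q)$ variables $b_1,\dots,b_\omega$, the binomial expansion of the likelihood ratio gives
$$e^{(\omega-1)R_\omega}=\mathbb E\prod_{i<j}e^{b_ib_j/\sigma^2}\ge(1+\chi)^{\omega(\omega-1)/2}.$$
The inequality is Harris's inequality for nonnegative increasing functions of independent variables. Rényi divergence increases with the order, so $R_\omega\ge\frac{\omega-1}2\log(1+\chi)$ for every real $\omega\ge2$.

Since $\epsilon\le1$ and $\log(1/\delta)\ge1$, the certifying order is at least $2$. The arithmetic–geometric mean inequality then gives $\epsilon^2\ge2T\log(1+\chi)$. In particular $\log(1+\chi)\le\frac12$, so $\log(1+\chi)\ge\chi/2$ and $T\chi\le\epsilon^2$.

**One step contributes at most $2N^2\chi$.** Condition on the earlier releases. By data processing, we may omit the independent contribution of the other examples. Let $K\sim\mathrm{Bin}(N,q)$ count the sampled members of the group.

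Given $K\le1$, one member is sampled with probability at most $Nq$. The chi-squared divergence from pure noise is then at most $N^2q^2(e^{1/\sigma^2}-1)=N^2\chi$, and it bounds the KL divergence. Given a sampled subset of size $K\ge2$, the KL divergence is at most $K^2/(2\sigma^2)\le K(K-1)/\sigma^2$. By convexity, the step contributes at most
$$N^2\chi+N^2q^2/\sigma^2\le2N^2\chi .$$
The chain rule proves (7).

**The instance.** In the general case take $\alpha=m^{-s/(s+1)}$ and $\pi=\alpha$. In the balanced case take $\alpha=m^{-3s/(2s+3)}$ and $\pi=\alpha^{2/3}$. In both cases $\pi m=\alpha^{-1/s}\ge1$. Set
$$N=\lceil\pi n\rceil\le n/2,\qquad d=\lceil64\epsilon^2N^2\rceil=O(\alpha^{-2/s}).$$
Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $x_i=\frac{\alpha n}{2N}u$ for $i\le N$, and $x_i=0$ otherwise. Then $\bar x/\alpha=u/2$ and $\|x_i\|\le\alpha/(2\pi)\le\frac12$. In the balanced case $\|x_i\|\le\sqrt\pi/2$. Lemma 3 therefore applies.

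After the first $N$ losses are set to zero, the output is independent of $u$. Under that law, $\log\mathbb Ee^{a\langle u,\hat\theta\rangle}\le a^2/(2d)$ by Hoeffding's lemma. The Donsker–Varadhan inequality and (7) give, under the true law,
$$\mathbb E\langle u,\hat\theta\rangle\le\inf_{a>0}\Big(\frac{2\epsilon^2N^2}a+\frac a{2d}\Big)=\frac{2\epsilon N}{\sqrt d}\le\frac14 .$$
Hence $\mathbb E\|\hat\theta-u/2\|^2\ge\frac1{16}$, and some $u$ has excess risk at least $\alpha/32$. $\blacksquare$

### D.3 Proof of Proposition 6

**Parameters.** In the general case take $\alpha=m^{-3s/(3s+2)}$ and $k=\lceil\alpha m\rceil$, so that $\alpha^{-2/s}=(\alpha m)^3$. In the balanced case take $\alpha=m^{-3s/(2s+2)}$ and $k=\lfloor m/2\rfloor$, so that $\alpha^{-2/s}=\alpha^2m^3\ge m$. Set
$$d=\lceil10^5\alpha^{-2/s}\rceil,\qquad a=\frac{100k}{\sqrt d},\qquad r=\lfloor1/\epsilon\rfloor,\qquad b=\frac{\alpha n}{8kr}\le\frac{\alpha m}{4k}.$$
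In both cases $d=O(m^{3/2})$ and $\alpha^2m^2k=O(d)$. For large $m$ it follows that
$$kr\le n/2,\qquad \sqrt d\le m,\qquad a^2\le k\le d,\qquad b=O(1),\qquad ka^2b^2=O(1). \tag{8}$$

**The instance.** Draw $u,v_1,\dots,v_k$ independently from $\mathcal N(0,I/d)$, and let $X_j=u+av_j$. For each $j$, give a group of $r$ examples the value $bX_j$. Give all other examples the value $0$. Then $\bar x/\alpha=\bar X/8$, where $\bar X=\frac1k\sum_jX_j$.

Let $\mathcal G$ be the event that $u$, every $v_j$, and $k^{-1/2}\sum_jv_j$ have norm at most $2$. By Gaussian concentration, its complement has probability at most $(k+2)e^{-d/2}=o(1)$.

On $\mathcal G$ we have $\|\bar X\|\le4$, and so $\|\bar x\|\le\alpha/2$. We may take
$$A_0=2b^2\Big(uu^\top+a^2\sum_jv_jv_j^\top\Big),$$
whose trace is $O(1)$ by (8).

In the balanced case, each group is a fraction at least $1/(2m)$ of the data, and at least half of the examples have value $0$. Moreover $b=O(\alpha)$, $\alpha\le m^{-3/4}$ and $ab=O(m^{-1/2})$, so $\alpha+\|bX_j\|=O(m^{-1/2})$. Thus Lemma 3 applies on $\mathcal G$ in both cases.

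**Privacy limits the correlation with each group.** Let $\hat\theta^{(j)}$ be the projected output when the losses of group $j$ are set to zero. It is independent of $v_j$. By group privacy, for fixed data, $\hat\theta$ and $\hat\theta^{(j)}$ are $(1,e\,r\delta)$-indistinguishable, and $r\delta\le1/m$. Integrating the tail of $\langle v_j,\cdot\rangle_+\le\|v_j\|$ gives
$$\mathbb E\langle v_j,\hat\theta\rangle\le e\,\mathbb E\big|\langle v_j,\hat\theta^{(j)}\rangle\big|+\frac em\,\mathbb E\|v_j\|\le\frac{2e}{\sqrt d}.$$

**Accuracy requires a larger correlation.** The Gaussian posterior mean is $\mathbb E[u\mid X]=\sum_jX_j/(k+a^2)$. Equivalently, $\mathbb E[\sum_jv_j-au\mid X]=0$. The output depends on $(u,v)$ only through $X$, so
$$\mathbb E\langle u,\hat\theta\rangle=\frac1a\sum_j\mathbb E\langle v_j,\hat\theta\rangle\le\frac{2e}{100}<\frac1{16}.$$
On the other hand, $\mathbb E\langle u,\bar X/8\rangle=\frac18$ and $\mathbb E\|u\|^2=1$. Cauchy–Schwarz gives
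$$\mathbb E\|\hat\theta-\bar X/8\|^2\ge\frac1{256}.$$
The vector $\bar X\sim\mathcal N(0,(1+a^2/k)I/d)$ has bounded fourth moment. The complement of $\mathcal G$ therefore contributes $o(1)$ to this expectation. By Lemma 3, some dataset in $\mathcal G$ has excess risk $\Omega(\alpha)$. $\blacksquare$

## Appendix E: Limitations

The utility guarantees concern convex, unconstrained empirical risk. We do not prove population bounds, and for non-convex losses we prove only privacy. The lower bounds are worst-case statements, so they do not rule out gains from DP-AdamBC on particular tasks. The rates are optimal for classes defined by a trace bound; faster spectral decay may permit better rates.

DP-AdaHM needs the scalars $G$ and $D$, and its hyperparameters depend on which optional assumptions are imposed. It takes about $(\epsilon n)^2$ full-batch steps. Each step works in the span of the $n$ gradients, since $W_t=\lambda I$ on the orthogonal complement. We analyze the exact solution of (1), which the iteration in Appendix A approaches geometrically. We report no experiments, and a minibatch version with the same rates remains open.
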